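# Merton's Problem under Multivariate Affine Volterra Models with Price and Volatility Jumps, up to the Critical Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve Merton's problem for exponential utility and for power utility $x^\gamma/\gamma$, $\gamma<1$, $\gamma\ne0$, in a multivariate Volterra–Heston market with jumps. Each stock may jump together with the variances, at a rate proportional to its own variance. The kernels are completely monotone, the drift points inward, and large jumps need only a first moment. A kernel may fail to be square integrable if its variance has a non-degenerate Brownian part orthogonal to the stocks. Whenever the associated Riccati–Volterra equation has a square-integrable solution, it has a minimal one, which gives the value and a deterministic optimal strategy. No exponential moment of the variance is assumed. If the risk-neutral forward variances are bounded away from zero, the value is infinite in every other case. Unbounded solutions are needed for this criterion. Consider $0<\gamma<1$ and one factor with constant coefficients, a fractional kernel of Hurst index $H$, and bounded, purely self-exciting variance jumps. If the solution blows up, the value at the blow-up time is finite exactly when $H<0$, or $H<1/2$ and variance jumps are present.

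## 1 Introduction

Merton's problem [Mer71] can be solved explicitly in a number of Markovian affine models with jumps in prices and volatility [LLP03, KM10]. For Volterra variance processes without jumps, solutions in terms of Riccati–Volterra equations are given in [HW21, AD21, Gna26]. Investment and consumption in Volterra–Heston models with merely integrable kernels are studied in [AGHH26].

Affine Volterra processes with jumps were developed in [Abi21, BLP24]. An important example is the rough Hawkes–Heston model [BPS24], in which price and variance jump simultaneously. Variance-optimal hedging in that model is treated in [WW26].

The closest work is that of Dro and Gnabeyeu [DG26a, Theorems 3.4 and 3.7]; see also [DG26b]. They treat exponential utility, and power utility with $0<\gamma<1$, for continuous prices, square-integrable kernels and finitely many variance jumps. Their theorems are conditional. They assume a unique continuous solution of the Riccati–Volterra equation, and they leave its multivariate solvability open. Their Assumption 3.1 further requires an exponential moment of the jumps (condition (16) there) and an exponential moment of large order of the integrated variance (condition (18) there).

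We replace these hypotheses by a necessary and sufficient condition, in a larger class of markets.

**Main contributions.** We work with any weak solution of the model, under Assumption 2.1.

1. *Price jumps and the full range of risk aversion.* Stocks may jump at a rate proportional to their own variance, with infinite activity. We cover all powers $\gamma<1$, $\gamma\neq0$, and exponential utility with any position in variance swaps. The rough Hawkes–Heston model is included, and so are hyper-rough kernels under a non-degeneracy condition.
2. *An exact solution.* If the Riccati–Volterra equation is solvable, its minimal solution gives the value and an optimal strategy. Otherwise the value is infinite, provided the forward variances are bounded away from zero (Theorems 3.4 and 3.5). For exponential utility we add to the admissible class of [DG26a] the strategies dominated by a deterministic $L^2$ function.
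3. *The solvability question of [DG26a].* Their exponential-utility equation has exactly one continuous non-positive solution, in every dimension and on every horizon. Their power-utility equation can have a continuum of continuous solutions (Proposition 3.2 and Example 3.3).
4. *The critical horizon.* With rough fractional kernels and self-exciting jumps, the value can stay bounded up to and including the blow-up time, and be infinite immediately afterwards (Theorem 4.1). Thus the existence of a continuous solution does not characterize finiteness, even in the market of [DG26a]. This differs from the behaviour of moments in the rough Heston model [GGP19].

Several ideas come from earlier work. Minimal solutions describe the exponential moments of Markovian affine processes in [KRM15], and appear for pure-jump Volterra fields in [KK26]. The localization in Lemma 5.1 follows [ALP19, Lemma 7.3]. Verification through the marginal utility of a candidate is used in [KM10, Nut12], and entropy bounds for exponential utility are classical [DGR+02].

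Our proof writes the Hamiltonian as a countable supremum of affine functions, each attached to a change of measure. This one representation constructs the minimal solution and bounds the value, using only first moments of the variance. The martingale property of the candidate then follows from the two matching bounds.

**Organization of the work.** Section 2 describes the market. Section 3 states the solution of Merton's problem, and Section 4 treats the critical horizon. All proofs are in Section 5.

**Notations.**

- The indices $i,j$ of assets lie in $\{1,\dots,d\}$, and $k\in\{0,\dots,d\}$. The canonical basis of $\mathbb R^d$ is $(\mathbf e_i)$. Vector inequalities are componentwise.
- $h(x)=e^x-x-1$, $\mathcal E$ is the stochastic exponential, and $*$ is convolution on $\mathbb R_+$.
- $U\star N$ is the integral of $U$ against a random measure $N$, as in [JS03].
- Positive constants $c,C$ may change from line to line.
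- Convolution with an $L^1$ kernel is a contraction on $L^1(0,T)$ and $L^\infty(0,T)$ for a suitable exponential weight. We call the resulting bounds Gronwall's lemma.

## 2 Preliminaries: affine Volterra models with price and volatility jumps

### 2.1 Integrated Volterra processes with jumps

Fix $T>0$ and a filtered probability space satisfying the usual conditions. Put $A^0_t=t$. The space carries the following objects.

- Continuous, adapted, nondecreasing processes $A=(A^1,\dots,A^d)$ with $A_0=0$, the integrated variances.
- Pairwise orthogonal continuous local martingales $M^i,M^{\perp,i}$, null at $0$, with $\langle M^i\rangle=\langle M^{\perp,i}\rangle=A^i$.
- An integer-valued random measure $N$ on $(0,T]\times E$ with compensator $\sum_k\nu_k(de)\,dA^k_t$. Here $E$ is Polish and the $\nu_k$ are $\sigma$-finite. We write $\widetilde N$ for the compensated measure.

Let $\eta:E\to\mathbb R^d_+$ and $\chi:E\to(-1,\infty)^d$ be Borel. They are the variance jumps and the relative price jumps. Put $z=|\eta|+|\chi|$. Let $D\in\mathbb R^{d\times d}$, $\rho_i\in[-1,1]$ and $\bar\rho_i=\sqrt{1-\rho_i^2}$. Let $\sigma_i$ and $g_0$ be bounded Borel functions, and $K=\operatorname{diag}(K_1,\dots,K_d)$. We suppose that

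$$
\begin{aligned}
A_t&=\int_0^tg_0(s)\,ds+\int_0^tK(t-s)Z_s\,ds,\\
Z^i&=(DA)^i+\int_0^\cdot\sigma_i(s)\big(\rho_i\,dM^i_s+\bar\rho_i\,dM_s^{\perp,i}\big)+\eta^i\star\widetilde N .
\end{aligned}\tag{1}
$$

**Assumption 2.1.**

(i) Each $K_i$ is locally integrable, completely monotone and not identically zero. Either $K_i\in L^2(0,T)$, or $\inf_t\bar\rho_i^2\sigma_i(t)^2>0$.

(ii) $\int z\wedge z^2\,d\nu_k<\infty$ for all $k$, and $\chi^i=0$ $\nu_k$-a.e. for $k\ne i$.

(iii) $D_{ji}\ge\int\eta^j\,d\nu_i$ for $j\ne i$.

**Remark 2.2.** The integrated form (1) is taken from [Abi21]. The model of [DG26a] has this form by stochastic Fubini, with $A=\int V\,dt$, $M^i=\int\sqrt{V^i}\,dB^i$, $\sigma_i=\sigma_i^v\varsigma^i$ and $\chi=0$. As in that paper, a weak solution is taken as given. For a one-dimensional construction see [Abi21, Theorem 2.13]. We do not use uniqueness in law.

Condition (iii) is the usual inward drift condition [DFS03], written for compensated jumps. It is void for $d=1$. It is stronger than the condition $D_{ji}\ge0$ of [DG26a] only when $\nu_i$ produces jumps in another variance. Remark 3.6 covers that remaining case.

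For $L>0$, define the diagonal kernel $K^L$ by $K^L+LK*K^L=K$. By [GLS90, Theorem 5.3.1], $LK_i^L$ is completely monotone, with integral at most $1$ over $\mathbb R_+$. Hence $0<K_i^L\le K_i$ and $L\int_0^TK_i^L<1$. For integrable $\psi$ and $f$,

$$\psi=K*f\iff\psi=K^L*(f+L\psi).\tag{2}$$

### 2.2 The market model

The short rate $r$ is deterministic and integrable. For $\theta\in\mathbb R^d$, the stock prices are

$$S^i_t=S^i_0\,e^{\int_0^tr}\,\mathcal E(R^i)_t,\qquad R^i=\theta_iA^i+M^i+\chi^i\star\widetilde N .$$

The rough Hawkes–Heston model with a linear risk premium has $d=1$, $\nu_0=0$ and $\chi=e^{-\Lambda\eta}-1$, for a constant $\Lambda\geq0$.

Put $B(t)=D-\operatorname{diag}(\rho_i\theta_i\sigma_i(t))$, and let $\bar V$ solve the linear equation $\bar V=g_0+K*(B\bar V)$. This is the forward variance curve under the risk-neutral measure that changes only the drift of $M$. To prove that a value is infinite, we will assume

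$$\operatorname*{ess\,inf}_{t\le T}\bar V^i(t)>0\quad\text{for all }i.\tag{ND}$$

This holds if $g_0=V_0+K*\mu$ with $V_0\in(0,\infty)^d$ and $\mu\ge0$. Indeed, for large $L$ the matrix $B+LI$ has non-negative entries, and

$$\bar V=\Big(I-L\int_0^\cdot K^L\Big)V_0+K^L*\big(\mu+(B+LI)\bar V\big).$$

Picard iteration shows that $\bar V$ dominates the first term.

## 3 The utility maximization problem and its Riccati–Volterra equation

▷ *Problem formulation.* A strategy is a predictable $\mathbb R^d$-valued process $\pi$ with $\sum_i\int_0^T(\pi^i)^2dA^i<\infty$ a.s. By Assumption 2.1(ii), $I^\pi=\sum_i\int\pi^i\,dR^i$ is well defined. We treat three cases together, using the following data.

| Case | $\kappa$ | $\phi(p,x)$ | $c_i(p)$ | $\mathcal C_i$ |
|---|---|---|---|---|
| (Exp): exponential, $\gamma>0$, $\zeta\in\mathbb R^d$ | $-\gamma$ | $-\gamma px$ | $\gamma\zeta_i$ | $\mathbb R$ |
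| (P₊): power, $0<\gamma<1$; (P₋): power, $\gamma<0$ | $\gamma$ | $\gamma\log(1+px)$ | $-\gamma p^2/2$ | $\{p:1+p\chi^i\ge0\ \ \nu_i\text{-a.e.}\}$ |

Each $\mathcal C_i$ is a closed interval containing $[0,1]$. For $p\in\mathcal C_i$ and $u\in\mathbb R^d$, set

$$
\begin{aligned}
G_i(t,p,u)={}&c_i(p)+\kappa\theta_ip+(D^\top u)_i+\tfrac12\big(\kappa p+\rho_i\sigma_i(t)u^i\big)^2+\tfrac12\big(\bar\rho_i\sigma_i(t)u^i\big)^2\\
&+\int\big(e^{\phi(p,\chi^i)+u\cdot\eta}-1-\kappa p\chi^i-u\cdot\eta\big)\,d\nu_i .
\end{aligned}\tag{3}
$$

Define functions with values in $(-\infty,\infty]$ by

$$
F_0(t,u)=\int h(u\cdot\eta)\,d\nu_0,\qquad
F_i(t,u)=\begin{cases}\sup_{p\in\mathcal C_i}G_i(t,p,u)&\text{in case (P₊)},\\ \inf_{p\in\mathcal C_i}G_i(t,p,u)&\text{otherwise}.\end{cases}
$$

Where $F_i$ is finite, there is a unique optimizer $\hat p_i(t,u)$, by Lemma 5.3. With $F=(F_1,\dots,F_d)$, the Riccati–Volterra equation is

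$$\psi(t)=\int_0^tK(t-s)F(T-s,\psi(s))\,ds.\tag{4}$$

**Definition 3.1.** A *solution* of (4) is a function $\psi\in L^2([0,T],\mathbb R^d)$ such that $F_k(T-\cdot,\psi)\in L^1(0,T)$ for $k=0,\dots,d$, and (4) holds a.e. It is *minimal* if it lies a.e. below every solution.

If $\chi=0$, then (4) is the equation of [DG26a] in case (P₊). In case (Exp) it is their equation after multiplying their unknown by $\gamma$.

**Proposition 3.2.** *Let Assumption 2.1 hold.*

*(a) If (4) has a solution, it has a minimal solution.*

*(b) If $F(t,0)\le0$ for all $t$, then (4) has a solution. The minimal solution is continuous and non-positive, and $\hat p_i(T-\cdot,\psi)$ is bounded.*

*(c) Let $\chi=0$. Every bounded solution satisfying*

$$\max_i\sup_{t\le T}\int_{\{|\eta|>1\}}|\eta|\,e^{\psi(t)\cdot\eta}\,d\nu_i<\infty$$

*is minimal. In particular, there is at most one bounded non-positive solution.*

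Parts (b) and (c) apply to the exponential-utility equation of [DG26a], where $\zeta_i\le\theta_i^2/(2\gamma)$. In general uniqueness fails, for the reason familiar from Markovian affine processes [DFS03, KRM15].

**Example 3.3.** Take case (P₊) with $d=1$, $K=1$, $\rho=0$, $\theta\ne0$, $\chi=0$ and $\nu_0=0$. Let $\eta$ have under $\nu_1$ the inverse Gaussian law with $\int e^{u\eta}d\nu_1=\exp(1-\sqrt{1-u})$ for $u\le1$. Choose $D$ so that $F(1)=0$ when $\sigma=1$. For that value of $\sigma$, $F(u)\sim-e\sqrt{1-u}$ as $u\uparrow1$.

For large $\sigma$ we have $F>0$ on $[0,1]$, so $\psi$ reaches $1$ at some time $t_0$. Let $T>t_0$, and let $\sigma(T-t)$ take this large value for $t\le t_0$ and the value $1$ afterwards. A solution may stay at $1$ for any length of time and then leave downwards. For $g_0\equiv V_0>0$, these solutions give different numbers $Y_0=V_0\psi(T)$ in (5).

When (4) is solvable, let $\psi$ be its minimal solution and put

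$$
\pi^{*,i}_t=\hat p_i\big(t,\psi(T-t)\big),\qquad
Y_0=\int_0^T\Big(F_0\big(s,\psi(T-s)\big)+F\big(s,\psi(T-s)\big)\cdot g_0(s)\Big)ds.\tag{5}
$$

We set $\pi^*=0$ on the null set where it is undefined.

### 3.1 Optimal strategy for exponential utility

The amount $e^{-\int_t^Tr}\pi^i_t$ is held in stock $i$, so that $X_T^\pi=x_0e^{\int_0^Tr}+I^\pi_T$. A strategy is admissible if $e^{-\gamma I^\pi}$ is of class (D), as in [DG26a], or if $|\pi|$ is bounded by a deterministic function in $L^2(0,T)$. The value is the supremum over admissible strategies,

$$\mathcal V_T=\sup_\pi\mathbb E\Big[-\tfrac1\gamma\exp\big(-\gamma(X^\pi_T-\zeta\cdot A_T)\big)\Big].$$

**Theorem 3.4.** *Let Assumption 2.1 hold, with $\gamma>0$ and $\zeta\in\mathbb R^d$.*

*(a) If (4) has a solution, then $\pi^*\in L^2(0,T)$ is admissible and optimal, and*

$$\mathcal V_T=-\tfrac1\gamma\exp\big(-\gamma x_0e^{\int_0^Tr}+Y_0\big).$$

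*(b) If (4) has no solution and (ND) holds, then $\mathcal V_T=-\infty$.*

*(c) Part (a) applies for every $T$, with $\pi^*$ bounded, if*

$$\gamma\zeta_i\le\sup_{w\in\mathbb R}\Big(\theta_iw-\tfrac12w^2-\int h(-w\chi^i)\,d\nu_i\Big)\quad\text{for all }i.$$

Write $Y_0(\zeta)$ to show the dependence on the claim. By (c), for every $\zeta\ge0$ the indifference buying price of $\zeta\cdot A_T$ is $\gamma^{-1}e^{-\int_0^Tr}\big(Y_0(0)-Y_0(-\zeta)\big)$.

### 3.2 Optimal strategy for power utility

Now $\pi^i$ is the fraction of wealth in stock $i$, and $X^\pi_T=x_0e^{\int_0^Tr}\mathcal E(I^\pi)_T$ with $x_0>0$. Every strategy with values in $\prod_i\mathcal C_i$ is admissible. Since two stocks never jump simultaneously, this restriction just keeps wealth non-negative. The value is $\mathcal V_T=\sup_\pi\mathbb E[(X_T^\pi)^\gamma/\gamma]$.

**Theorem 3.5.** *Let Assumption 2.1 hold, with $\gamma<1$ and $\gamma\ne0$.*

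*(a) If (4) has a solution, then $\pi^*\in L^2(0,T)$ is admissible and optimal, its wealth is strictly positive, and*

$$\mathcal V_T=\frac{x_0^\gamma}\gamma\exp\Big(\gamma\int_0^Tr(s)\,ds+Y_0\Big).$$

*(b) If $0<\gamma<1$, (4) has no solution and (ND) holds, then $\mathcal V_T=+\infty$. The supremum over bounded deterministic strategies is already infinite.*

*(c) If $\gamma<0$, part (a) applies for every $T$, with $\pi^*$ bounded.*

**Remark 3.6.** If $\chi=0$, then $\pi_t^{*,i}$ equals $\theta_i+\rho_i\sigma_i(t)\psi^i(T-t)$ divided by $\gamma$ (exponential utility) or by $1-\gamma$ (power utility). These are the formulas of [DG26a].

In their setting, suppose a continuous solution is given that is non-positive, or that satisfies their condition (16) with exponent $2$. Then part (a) of both theorems holds for this solution even without Assumption 2.1(iii). So, with the admissible classes above, their condition (18) is never needed.

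## 4 The critical horizon: the case of fractional kernels

Consider case (P₊), with the model defined on $\mathbb R_+$ and with Assumption 2.1 and (ND) valid for every $T$. Suppose in addition that:

- the $\sigma_i$ are constant, and $K_i(t)=t^{\alpha_i-1}/\Gamma(\alpha_i)$ with $\alpha_i=H_i+\frac12\in(0,1]$;
- $\nu_0\le C\sum_i\nu_i$, for example $\nu_0=0$;
- $F$ is finite on $\mathbb R^d$, which holds if $\eta$ is bounded.

Equation (4) is then independent of $T$. Put $T^*=\sup\{T:\mathcal V_T<\infty\}$.

**Theorem 4.1.** *In this setting $T^*>0$. Suppose that $T^*<\infty$.*

*(a) The minimal solution is continuous and nondecreasing on $[0,T^*)$, and $|\psi(t)|\to\infty$ as $t\uparrow T^*$. There is no continuous solution on $[0,T^*]$.*

*(b) Suppose that, for every $i$,*

$$\alpha_i<\tfrac12,\qquad\text{or}\qquad\alpha_i<1\ \text{ and }\ \nu_i(\eta^i>0)>0.\tag{6}$$

*Then $\sup_{T\le T^*}\mathcal V_T<\infty$, and (5) gives an optimal strategy also for $T=T^*$.*

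*(c) If $d=1$ and (6) fails, then $\mathcal V_{T^*}=\infty$.*

*Finally, $T^*<\infty$ holds if $d=1$, $\sigma\ne0$ and $F>0$ on $\mathbb R_+$.*

For example, take $d=1$, $\alpha\in(\frac12,1)$, $\chi=0$, $\nu_0=0$, $\eta\equiv1$, $0<\nu_1(E)<\infty$, $D=0$ and $\theta\rho\sigma\neq0$. This is a market of the type studied in [DG26a]. The value is bounded for $T\le T^*$ and infinite for $T>T^*$. At $T=T^*$, the optimal fraction satisfies $|\pi^*_t|\to\infty$ as $t\downarrow0$. If either the jumps or the roughness are removed, the value at the corresponding critical horizon is infinite.

## 5 Proofs of the main results

▷ *Preliminaries.* Put $\mathcal C_i^\circ=\{sp:0\le s<1,\ p\in\mathcal C_i\}$. This set contains $0$ and the interior of $\mathcal C_i$. For $p$ in a compact subset of it, $|\phi(p,\chi^i)-\kappa p\chi^i|\le C(z\wedge z^2)$ holds $\nu_i$-a.e.

A *tilt* of factor $k$ is a triple $\tau=(\ell,\ell^\perp,W)$ of deterministic Borel functions. The functions $\ell(t),\ell^\perp(t)$ are bounded, and vanish if $k=0$. The function $W(t,e)$ is strictly positive, and

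$$\sup_t\int\big((W-1)^2+W\,(z\wedge z^2)\big)\,d\nu_k<\infty .$$

To a tilt we attach the bounded functions

$$
\begin{aligned}
b^\tau(t)&=D\mathbf e_k+\sigma_k(\rho_k\ell+\bar\rho_k\ell^\perp)\mathbf e_k+\int\eta\,(W-1)\,d\nu_k,\\
\varepsilon^\tau(t)&=\tfrac12\big(\ell^2+(\ell^\perp)^2\big)+\int(W\log W-W+1)\,d\nu_k .
\end{aligned}
$$

For $k=0$, only the integrals are present. For $k=i$ and $p\in\mathcal C_i^\circ$, we also put

$$a^\tau(t,p)=c_i(p)+\kappa p(\theta_i+\ell)+\int\big(\phi(p,\chi^i)W-\kappa p\chi^i\big)\,d\nu_i .$$

By Assumption 2.1(iii), a tilt of factor $i$ satisfies $(b^\tau)^j\ge0$ for $j\ne i$.

**Lemma 5.1.** *Given tilts $\tau_0,\dots,\tau_d$, there is a probability $\mathbb Q\sim\mathbb P$ with the following properties.*

*(a) The processes $M^i-\int\ell_i\,dA^i$ and $M^{\perp,i}-\int\ell_i^\perp dA^i$ are local martingales, and $N$ has compensator $\sum_kW_k\,\nu_k\,dA^k$. In particular, $Z$ has drift $\sum_k\int b^{\tau_k}dA^k$.*

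*(b) $\mathbb E_{\mathbb Q}[dA^i_t]\le C\,dt$.*

*(c) $\log\frac{d\mathbb Q}{d\mathbb P}\in L^1(\mathbb Q)$, and $\mathbb E_{\mathbb Q}\log\frac{d\mathbb Q}{d\mathbb P}\le\mathbb E_{\mathbb Q}\sum_k\int_0^T\varepsilon^{\tau_k}dA^k$.*

*Proof.* Let $\bar W$ be a predictable density of $\sum_kW_k\nu_k\,dA^k$ with respect to $\sum_k\nu_k\,dA^k$. It is a convex combination of the $W_k$. So, for convex $\Phi\ge0$,

$$\Phi(\bar W)\sum_k\nu_k\,dA^k\le\sum_k\Phi(W_k)\,\nu_k\,dA^k.\tag{7}$$

Put

$$\mathcal D=\mathcal E\Big(\sum_i\int(\ell_i\,dM^i+\ell_i^\perp dM^{\perp,i})+(\bar W-1)\star\widetilde N\Big),\qquad T_m=\inf\{t:|A_t|\ge m\}\wedge T.$$

By (7), the driving martingale stopped at $T_m$ has bounded predictable quadratic variation. Hence the stopped exponential is a martingale [LM78]. Let $\mathbb Q_m=\mathcal D_{T_m}\cdot\mathbb P$. By Girsanov's theorem, (a) holds under $\mathbb Q_m$ up to $T_m$.

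Let $y(t)=\mathbb E_{\mathbb Q_m}|A_{t\wedge T_m}|$. Apply Doob's inequality to the continuous part of $Z$ and to its jumps with $z\le1$. Bound the drift and the other jumps in total variation. This gives

$$\mathbb E_{\mathbb Q_m}\sup_{s\le t}|Z_{s\wedge T_m}|\le C(1+y(t)).$$

By (1), $y\le C+C|K|*y$, so $y(T)\le C$ uniformly in $m$. Therefore

$$\mathbb E\mathcal D_T\ge\mathbb Q_m(T_m=T)\ge1-C/m.$$

Thus $\mathbb Q=\mathcal D_T\cdot\mathbb P$ is a probability satisfying (a), and $\mathbb E_{\mathbb Q}|A_T|<\infty$.

The $\mathbb Q$-local martingale part of $Z$ is now a true martingale. Taking expectations in (1) and using Fubini shows that $\mathbb E_{\mathbb Q}A$ has a density $v$, with $v=g_0+K*(b^{\tau_0}+\sum_ib^{\tau_i}v^i)$. Gronwall's lemma gives (b).

Finally, $W\log^2W\le(W-1)^2$, so the $\mathbb Q$-martingale part of $\log\mathcal D$ is square integrable. Its drift is non-negative and, by (7), at most $\sum_k\int\varepsilon^{\tau_k}dA^k$. This proves (c). ∎

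The trivial tilts give $\mathbb Q=\mathbb P$. By (b), a Lebesgue null set is a.s. not charged by $dA$. Moreover, let a predictable process be bounded by a deterministic $\varpi\in L^2$. The splitting used above shows that its integrals against the $\mathbb Q$-martingale parts of $R$ and $Z$ are martingales, with $L^1(\mathbb Q)$-norm at most $C\|\varpi\|_2$.

It is convenient to reverse time. Put $(\mathcal Kf)(t)=\int_t^TK(s-t)f(s)\,ds$. For $u(t)=\psi(T-t)$, equation (4) reads $u=\mathcal KF(\cdot,u)$.

**Lemma 5.2.** *If $f$ is bounded and $u=\mathcal Kf$, then a.s.*

$$\int_0^Tf\cdot dA=\int_0^Tf\cdot g_0\,dt+\int_0^Tu\cdot dZ.\tag{8}$$

*The identity persists under limits of $(f,u)$ in $L^1\times L^2$.*

*Proof.* For $f=\mathbf 1_{[0,t]}\mathbf e_i$, this is (1) after integration by parts. Both sides are continuous maps from $L^1\times L^2$ to $L^1(\mathbb P)$. Step functions are dense in $L^2$, and $\mathcal K$ is bounded on $L^2$. ∎

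Let $\lambda=\gamma^2$ in case (Exp), and $\lambda=|\gamma(1-\gamma)|$ otherwise.

**Lemma 5.3.** *(a) The function $F_i$ is Borel. Where it is finite, there is a unique optimizer $\hat p_i$, which is Borel and satisfies*

$$|G_i(t,p,u)-F_i(t,u)|\ge\tfrac\lambda2\big(p-\hat p_i(t,u)\big)^2.\tag{9}$$

*Moreover,*

$$F_i(t,u)\ge\tfrac12(\bar\rho_i\sigma_i(t)u^i)^2-C(1+|u|),\qquad \hat p_i(t,u)^2\le C\big(1+|u|^2+F_i(t,u)^+\big).\tag{10}$$

*(b) Let $-m\mathbf 1\le u\le v$ and $\delta=v^i-u^i$. Then $F_0(t,u)\le C_m+F_0(t,v)$. If $F_i(t,v)<\infty$, then*

$$F_i(t,u)\le F_i(t,v)+C_m\,\delta\,\big(1+\delta+|\hat p_i(t,v)|\big).\tag{11}$$

*Proof.* (a) The integrand in (3) is non-negative in cases (Exp) and (P₋). In case (P₊) it is at least

$$-C(1+p^2+|u|^2)(z\wedge z^2).\tag{12}$$

To see this, use Taylor's formula where $(|p|+|u|)z\le\frac12$, and drop the exponential elsewhere.

For $p'\in(0,1)$ we have $1+p\chi^i\le C_{p'}(1+|p|)(1+p'\chi^i)$. Suppose $F_i(t,u)<\infty$. In case (P₊), dominated convergence then makes $G_i(t,\cdot,u)$ finite and continuous on $\mathcal C_i$. It is also $\lambda$-strongly concave.

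In the other two cases, $G_i(t,\cdot,u)$ is $\lambda$-strongly convex, and lower semicontinuous by Fatou's lemma. Its domain contains $(0,1)$ in case (P₋). In case (Exp) the domain contains a half-line, because $\chi^i>-1$.

These facts give a unique optimizer and (9). They also show that the optimum may be taken over rational $p$. Hence $F_i$ is Borel, and by (9) so is $\hat p_i$.

In case (P₊), (10) follows from $G_i(t,0,u)\ge\frac12(\sigma_iu^i)^2-C|u|$ and from (9) at $p=0$. In the other cases, drop the integral in (3). Completing the square gives the first bound. The second follows from

$$G_i(t,p,u)\ge\tfrac\lambda2p^2-C(1+|p|)(1+|u|).\tag{13}$$

(b) Convexity of $h$ gives $h(u\cdot\eta)\le h(-m\mathbf 1\cdot\eta)+h(v\cdot\eta)$. This proves the bound for $F_0$.

Put $w=e^{\phi(p,\chi^i)+u\cdot\eta}$. Then $(1-w)^+\le1\wedge C_m(1+|p|)z$. When $u$ is replaced by $v$, the integrand in (3) changes by at least

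$$(w-1)\,(v-u)\cdot\eta\ \ge\ -\sum_{j\ne i}(v^j-u^j)\eta^j-\delta\,\eta^i(1-w)^+ .$$

By Assumption 2.1(iii), the sum over $j\neq i$ is absorbed by the change in $(D^\top u)_i$. Also $(v^i)^2-(u^i)^2\ge-2m\delta$. Hence

$$G_i(t,p,u)\le G_i(t,p,v)+C_m(1+|p|)\delta .$$

In cases (Exp) and (P₋), take $p=\hat p_i(t,v)$. In case (P₊), apply (9) at $v$ and maximize over $p$. ∎

**Lemma 5.4.** *For each $k$ there are tilts $\tau_{k,l}$ and bounded Borel functions $\beta_{k,l}$, $l\geq1$, such that*

$$F_k(t,u)=\sup_l\big(\beta_{k,l}(t)+b^{\tau_{k,l}}(t)\cdot u\big).\tag{14}$$

*Each pair $(\beta,\tau)$ has the following property.*

- *If $k=0$, then $\beta=-\varepsilon^\tau$.*
- *If $k=i$, in case (P₊), then $\beta=a^\tau(\cdot,p)-\varepsilon^\tau$ for some $p\in\mathcal C_i^\circ$.*
- *If $k=i$, in the other cases, then $\beta\le a^\tau(\cdot,p)-\varepsilon^\tau$ for all $p\in\mathcal C_i^\circ$.*

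*The first affine function may be taken to be $0$ for $k=0$, and $c_i(0)-\theta_i^2/2+(B^\top u)_i$ for $k=i$.*

*Proof.* The inequalities $\ell x-\ell^2/2\le x^2/2$ and $sW-(W\log W-W+1)\le e^s-1$ give

$$a^\tau(t,p)-\varepsilon^\tau(t)+b^\tau(t)\cdot u\le G_i(t,p,u),\qquad p\in\mathcal C_i^\circ.\tag{15}$$

The analogous bound holds for $k=0$. By the previous proof, optimizing over $\mathcal C_i^\circ$ gives $F_i$. So every pair with the listed property defines a minorant of $F_k$. The first minorant comes from the trivial tilt if $k=0$, and from $(-\theta_i,0,1)$ if $k=i$.

We now construct enough minorants for $k=i$. Put $\exp_m(s)=e^{s\wedge m}(1+(s-m)^+)$ for $m\in\mathbb N$. These functions are convex, increasing and at least $1+s$, and they increase to $\exp$. Define $G^{(m)}$ by (3) with $\exp_m$ in place of $\exp$. It is finite for $p\in\mathcal C_i^\circ$, and $G^{(m)}\uparrow G_i$.

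Take $m\in\mathbb N$ and a vector $v$ with rational coordinates. Choose $q$ as follows.

- In case (P₊), $q$ is any rational point of $\mathcal C_i^\circ$.
- Otherwise, $q=q(t)$ minimizes $G^{(m)}(t,\cdot,v)$ on $\mathcal C_i$.

In the second situation, $G^{(m)}$ is strongly convex in $p$, jointly lower semicontinuous in $(p,v)$, and satisfies (13). So $q$ exists and is Borel. It is bounded in $t$, locally uniformly in $v$. Define

$$\ell=\kappa q+\rho_i\sigma_iv^i,\quad\ell^\perp=\bar\rho_i\sigma_iv^i,\quad W=e^{(\phi(q,\chi^i)+v\cdot\eta)\wedge m},\quad\beta=G^{(m)}(\cdot,q,v)-b^\tau\cdot v .$$

Since $|W-1|\le C(1\wedge z)$, this is a tilt. For fixed $m$, and fixed $q$ in case (P₊), $b^\tau$ is locally bounded in $v$. For $p\in\mathcal C_i^\circ$, direct substitution gives

$$
\begin{aligned}
a^\tau(t,p)-\varepsilon^\tau-\beta={}&c_i(p)-c_i(q)+\kappa(\theta_i+\ell)(p-q)\\
&+\int\Big(\big(\phi(p,\chi^i)-\phi(q,\chi^i)\big)W-\kappa(p-q)\chi^i\Big)d\nu_i .
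\end{aligned}\tag{16}
$$

In case (P₊) this vanishes at $p=q$, as required.

In the other cases, consider $G^{(m)}(t,q+s(p-q),v)$ for $s\in[0,1]$. Replace $c_i$ and $\phi$ by their linear interpolations between $q$ and $p$. Both are convex in $p$, so the expression can only increase. The new function of $s$ is therefore still minimal at $0$. By monotone convergence of convex difference quotients, its right derivative at $0$ is the right side of (16). Hence (16) is non-negative.

It remains to prove (14). Fix $(t,u)$ and $m$, and let $v\to u$ in

$$\beta+b^\tau\cdot u=G^{(m)}(t,q,v)+b^\tau\cdot(u-v).$$

In case (P₊) the limit is $G^{(m)}(t,q,u)$, whose supremum over $m$ and $q$ is $F_i(t,u)$. In the other cases the lower limit is at least $\min_pG^{(m)}(t,p,u)$. These minima increase to $F_i(t,u)$, because the $G^{(m)}$ increase and have compact sublevel sets in $p$.

For $k=0$, use $W=e^{(v\cdot\eta)\wedge m}$ in the same way. ∎

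### 5.1 Proof of Proposition 3.2

Let $F^n_k$ be the maximum of the first $n$ functions in (14). It is Lipschitz in $u$, uniformly in $t$. So $u_n=\mathcal KF^n(\cdot,u_n)$ has a unique bounded solution. Put

$$f_n^k=F^n_k(\cdot,u_n),\qquad f_n=(f^1_n,\dots,f^d_n),\qquad Y_0^n=\int_0^T(f_n^0+f_n\cdot g_0)\,dt .$$

**Step 1 (Comparison).** Suppose $u'=\mathcal Kf'$ with $f'\in L^1$ and $f'\ge F^n(\cdot,u')$. We claim that $u_n\le u'$ a.e.

The off-diagonal slopes in (14) are non-negative. So, for large $L$, the map $u\mapsto F^n(t,u)+Lu$ is nondecreasing and Lipschitz. By (2), the function $y=|(u_n-u')^+|$ satisfies

$$y(t)\le C\int_t^T|K^L(s-t)|\,y(s)\,ds.$$

Hence $y=0$. In particular, $u_n$ increases to a limit $u$, and $u$ lies below every solution.

**Step 2 (Convergence).** We claim that (4) is solvable if and only if

$$\sup_n\sum_k\|f_n^k\|_1<\infty .\tag{17}$$

We also claim that $u$ is then the minimal solution, and that

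$$u_n\to u\ \text{ in }L^2,\qquad f^k_n\to f^k:=F_k(\cdot,u)\ \text{ in }L^1,\qquad Y_0^n\to Y_0.\tag{18}$$

Let $u'$ be a solution. Then $u_1\le u_n\le u'$ and $-C(1+|u_n|)\le f_n^k\le F_k(\cdot,u_n)$. By (10), $\hat p_i(\cdot,u')\in L^2$. Lemma 5.3(b) with $v=u'$ now gives (17).

Conversely, assume (17). Young's inequality and monotone convergence give $u\in L^1$. By (14), $\liminf_nf_n^k\ge F_k(\cdot,u)$ a.e. Since $f_n^k\ge-C(1+|u|)$, Fatou's lemma shows that $f^k\in L^1$.

Next, $u^i\in L^2$. If $K_i\in L^2$, this follows from $\|u_n^i\|_2\le\|K_i\|_2\|f_n^i\|_1$. Otherwise it follows from (10) and Assumption 2.1(i). By (10) again, $\hat p_i(\cdot,u)\in L^2$. With $\delta_n=u^i-u^i_n\downarrow0$, inequality (11) gives

$$f_n^i\le f^i+C\delta_n\big(1+\delta_n+|\hat p_i(\cdot,u)|\big).$$

Thus $f_n^i\to f^i$ a.e., with an integrable bound. Similarly, $0\le f_n^0\le F_0(\cdot,u_n)\le C+f^0$, and $F_0(\cdot,u_n)\to f^0$ a.e. by dominated convergence in $E$. This proves (18) and $u=\mathcal Kf$. Part (a) follows.

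**Step 3 (Parts (b) and (c)).** If $F(\cdot,0)\le0$, Step 1 with $u'=f'=0$ gives $u_1\le u_n\le0$. By Lemma 5.3 with $v=0$, the functions $F_k$ and $\hat p_i$ are bounded on $[0,T]\times[-m,0]^d$. So (17) holds, $f$ is bounded, and $u=\mathcal Kf$ is continuous. This proves (b).

Let $u'$ be a solution as in (c). The minimal solution satisfies $u_1\le u\le u'$, so it is bounded. For $\chi=0$, $F_i$ is a quadratic polynomial with bounded coefficients plus $\int h(u\cdot\eta)\,d\nu_i$. Moreover,

$$h(u'\cdot\eta)-h(u\cdot\eta)\le(e^{u'\cdot\eta}-1)\,(u'-u)\cdot\eta.$$

Hence $F_i(\cdot,u')-F_i(\cdot,u)\le C|u'-u|$. Gronwall's lemma gives $u'=u$. ∎

**Lemma 5.5.** *If (ND) holds and (4) has no solution, then $\sup_nY_0^n=\infty$.*

*Proof.* Put $y_n=f_n-B^\top u_n$. The first minorants in Lemma 5.4 give $y^i_n\ge-C$ and $f_n^0\ge0$. Substituting $g_0=\bar V-K*(B\bar V)$ and using Fubini, we get

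$$Y_0^n=\int_0^T(f_n^0+\bar V\cdot y_n)\,dt .$$

Suppose $\sup_nY_0^n<\infty$. By (ND), $f_n^0$ and $y_n$ are bounded in $L^1$. Since $u_n=\mathcal K(y_n+B^\top u_n)$, Gronwall's lemma bounds $u_n$ in $L^1$, and hence also $f_n$. So (17) holds and (4) is solvable, a contradiction. ∎

### 5.2 Proofs of Theorems 3.4 and 3.5

Part (c) of each theorem follows from Proposition 3.2(b). In case (Exp), the stated condition is exactly $F(\cdot,0)\le0$. In case (P₋), $F_i(t,0)\le G_i(t,0,0)=0$.

For the other parts, define

$$H^\pi=\kappa I^\pi+\sum_i\Big(\int c_i(\pi^i)\,dA^i+\big(\phi(\pi^i,\chi^i)-\kappa\pi^i\chi^i\big)\star N\Big).\tag{19}$$

In case (Exp), $H^\pi=-\gamma I^\pi+\gamma\zeta\cdot A$. In the power cases, $e^{H^\pi}=\mathcal E(I^\pi)^\gamma$. So we must maximize $\mathbb Ee^{H_T^\pi}$ in case (P₊), and minimize it otherwise.

**Step 1 (Entropy bound).** For each $n$, we claim that

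$$\mathbb Ee^{H_T^\pi}\ge e^{Y_0^n}\tag{20}$$

holds for the following strategies:

- in case (P₊), some bounded deterministic $\pi$;
- in case (P₋), every $\pi$ with values in a compact subset of $\prod_i\mathcal C_i^\circ$;
- in case (Exp), every admissible $\pi$.

At each time $t$, select the first index attaining the maximum that defines $F^n_k(t,u_n(t))$. Patching these finitely many choices gives tilts $\tau_k$ and functions $\beta_k$ with $f_n^k=\beta_k+b^{\tau_k}\cdot u_n$. In case (P₊), let $\pi$ consist of the corresponding positions $p$ from Lemma 5.4. Let $\mathbb Q$ be given by Lemma 5.1. Taking $\mathbb Q$-expectations in (8) gives

$$\mathbb E_{\mathbb Q}\sum_k\int_0^T\beta_k\,dA^k=Y_0^n.\tag{21}$$

We next show that $H^\pi_T\in L^1(\mathbb Q)$ and

$$\mathbb E_{\mathbb Q}H_T^\pi\ge\mathbb E_{\mathbb Q}\sum_i\int_0^Ta^{\tau_i}(t,\pi^i_t)\,dA^i_t.\tag{22}$$

The sum of integrals is the $\mathbb Q$-drift of (19). By Lemma 5.1 and the comment after it, equality holds for all listed strategies, except possibly those admitted through the class (D) condition.

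Consider such a strategy. In case (Exp), $a^{\tau_i}(t,\cdot)$ is affine and bounded below on $\mathbb R$, so it equals $\gamma\zeta_i$. Its slope is $-\gamma$ times the drift rate of $R^i$. Hence $R$ is a $\mathbb Q$-local martingale. Let $S_m$ be the first time $\sum_i\int(\pi^i)^2dA^i$ reaches $m$, capped at $T$. Then $\mathbb E[\mathcal D_TI^\pi_{S_m}]=0$. Young's inequality gives

$$\gamma\,\mathcal D_T\,(I^\pi_{S_m})^-\le1+e^{-\gamma I^\pi_{S_m}}+\mathcal D_T\log^+\mathcal D_T,$$

and the right side is uniformly integrable. Fatou's lemma yields $I^\pi_T\in L^1(\mathbb Q)$ and $\mathbb E_{\mathbb Q}I_T^\pi\le0$. This proves (22).

Jensen's inequality, Lemma 5.1(c), Lemma 5.4 and (21)–(22) now give

$$\log\mathbb Ee^{H_T^\pi}\ge\mathbb E_{\mathbb Q}\big[H_T^\pi-\log\mathcal D_T\big]\ge Y_0^n .$$

This is (20). With Lemma 5.5, it proves part (b) of both theorems.

From now on, (4) is solvable and $u,f^k$ are as in (18). By (10), $\pi^*\in L^2(0,T)$, so $\pi^*$ is admissible.

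**Step 2 (First-order condition for power utility).** Fix $i$ and a time $t$ with $f^i(t)<\infty$. Write $\hat p=\pi_t^{*,i}$ and

$$U_i=\chi^i\big((1+\hat p\chi^i)^{\gamma-1}e^{u\cdot\eta}-1\big).$$

The concave function $G_i(t,\cdot,u(t))/\gamma$ is maximal at $\hat p$. It is finite on $\mathcal C_i^\circ$; in case (P₋) this uses $u\le0$. Differentiate it from $\hat p$ towards $p\in\mathcal C_i^\circ$. The difference quotients of the integrand increase from an integrable function to $(p-\hat p)U_i$, and their integrals are bounded above.

Taking $p\in(0,1)\setminus\{\hat p\}$ shows that $1+\hat p\chi^i>0$ $\nu_i$-a.e. and that $U_i\in L^1(\nu_i)$. In particular $\mathcal E(I^{\pi^*})>0$. For all $p\in\mathcal C_i^\circ$, and then by closure for all $p\in\mathcal C_i$,

$$(p-\hat p)\Delta_i(t)\le0,\qquad\Delta_i=\theta_i+(\gamma-1)\hat p+\rho_i\sigma_iu^i+\int U_i\,d\nu_i.\tag{23}$$

**Step 3 (The candidate).** In all three cases, put

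$$Y_t=Y_0+\int_0^tu\cdot dZ-\sum_k\int_0^tf^k\,dA^k,\qquad J=\exp(H^{\pi^*}+Y-Y_0).$$

By Lemma 5.2 and (18), $Y_T=0$. Let $\omega=\sum_i\phi(\pi^{*,i},\chi^i)+u\cdot\eta$. In Itô's formula for $dJ/J_-$, the uncompensated jump term is

$$\big(e^\omega-1-\kappa\,\pi^*\cdot\chi-u\cdot\eta\big)\star N.$$

Its expected variation is finite. This follows from (12), Lemma 5.1(b), and the facts that $f^k\in L^1$ and $u,\pi^*\in L^2$. After compensation, the coefficient of $dA^i$ is $G_i(t,\pi^{*,i},u)-f^i=0$. The coefficient of $dA^0$ is $F_0(t,u)-f^0=0$. Hence

$$J=\mathcal E\Big(\sum_i\int\big((\kappa\pi^{*,i}+\rho_i\sigma_iu^i)\,dM^i+\bar\rho_i\sigma_iu^i\,dM^{\perp,i}\big)+(e^\omega-1)\star\widetilde N\Big)$$

is a positive local martingale. Therefore

$$\mathbb Ee^{H_T^{\pi^*}}\le e^{Y_0}.\tag{24}$$

In case (Exp), (20) and (18) give $\mathbb Ee^{H^\pi_T}\ge e^{Y_0}$ for every admissible $\pi$. Together with (24), this proves Theorem 3.4.

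**Step 4 (Marginal utility).** In the power cases, write $\xi^\pi=\mathcal E(I^\pi)_T$ and $\xi^*=\xi^{\pi^*}$. We claim that every admissible $\pi$ satisfies

$$\mathbb E\big[\xi^\pi(\xi^*)^{\gamma-1}\big]\le e^{Y_0}.\tag{25}$$

First suppose that $\pi^i=\pi^{*,i}$ outside the set $\{t:\int|U_i|\,d\nu_i\le m\}$, for each $i$. Put $\delta=\pi-\pi^*$. By the product rule, the non-negative process $J\,\mathcal E(I^\pi)/\mathcal E(I^{\pi^*})$ is the stochastic exponential of

$$\int\frac{dJ}{J_-}+\sum_i\Big(\int\delta^i\,dR^i+\int\delta^i\big((\gamma-1)\pi^{*,i}+\rho_i\sigma_iu^i\big)dA^i+(\delta^iU_i)\star N\Big).$$

The last term has locally integrable variation. So this expression is a local martingale plus $\sum_i\int\delta^i\Delta_i\,dA^i$, which is nonincreasing by (23). The process is therefore a supermartingale, and (25) follows.

For general $\pi$, replace $\pi^i$ by $\pi^{*,i}$ outside that set and let $m\to\infty$. By dominated convergence, the stochastic integrals converge to $I^\pi$ in the semimartingale topology. Their stochastic exponentials then converge in probability, and Fatou's lemma gives (25).

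**Step 5 (Conclusion).** In case (P₊), combine (20), (18), Hölder's inequality, (25) and (24):

$$e^{Y_0}\le\sup_\pi\mathbb E(\xi^\pi)^\gamma\le\sup_\pi\mathbb E\big[\xi^\pi(\xi^*)^{\gamma-1}\big]^\gamma\,\mathbb E\big[(\xi^*)^\gamma\big]^{1-\gamma}\le e^{\gamma Y_0}\,\mathbb E\big[(\xi^*)^\gamma\big]^{1-\gamma}\le e^{Y_0}.$$

All these terms are equal. So the supremum is $e^{Y_0}$, and $\pi^*$ attains it.

In case (P₋), $\pi^*$ is bounded, so (20) applies to $s\pi^*$ for $0<s<1$. The expression (19) is convex in $\pi$ and vanishes at $\pi=0$. Hence $H^{s\pi^*}\le sH^{\pi^*}$, and Jensen's inequality gives $e^{Y_0}\le\mathbb E[(\xi^*)^\gamma]^s$. Letting $s\uparrow1$ and using (24), we get $\mathbb E(\xi^*)^\gamma=e^{Y_0}$.

Now let $\pi$ be admissible with $\mathbb E(\xi^\pi)^\gamma<\infty$, and put $\vartheta=\gamma/(\gamma-1)\in(0,1)$. Hölder's inequality and (25) give

$$e^{Y_0}=\mathbb E(\xi^*)^\gamma\le\mathbb E\big[\xi^\pi(\xi^*)^{\gamma-1}\big]^\vartheta\,\mathbb E\big[(\xi^\pi)^\gamma\big]^{1-\vartheta}\le e^{\vartheta Y_0}\,\mathbb E\big[(\xi^\pi)^\gamma\big]^{1-\vartheta}.$$

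Thus $\mathbb E(\xi^\pi)^\gamma\ge e^{Y_0}$, which proves Theorem 3.5. In all three cases $\mathbb EJ_T=1$, so $J$ is a true martingale. ∎

*Proof of Remark 3.6.* Here $\chi=0$, the $\nu_k$ are finite and $\eta\in L^2(\nu_k)$. The given solution satisfies $\sup_t\int e^{2u(t)\cdot\eta}d\nu_k<\infty$. So $f$ and $\pi^*$ are bounded, and

$$\ell_i=\kappa\pi^{*,i}+\rho_i\sigma_iu^i,\qquad\ell_i^\perp=\bar\rho_i\sigma_iu^i,\qquad W_k=e^{u\cdot\eta}$$

define tilts. They give equality in (15) at $p=\pi^{*,i}$, and in its analogue for $k=0$. In case (Exp) we have $\ell_i=-\theta_i$, so $a^{\tau_i}$ does not depend on $p$. Step 1 with these tilts therefore gives (20) with $Y_0$ in place of $Y_0^n$. Neither this argument nor Steps 2–5 use Assumption 2.1(iii). ∎

### 5.3 Proof of Theorem 4.1

**Part (a).** By Theorem 3.5, $\mathcal V_T<\infty$ if and only if (4) is solvable on $[0,T]$.

The minorants of Lemma 5.4 do not depend on time. The choice $q=0$, $v=0$ shows that $F^n(0)\ge0$ for large $n$. Run Picard iteration from $0$ in

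$$\psi_n=K^L*\big(F^n(\psi_n)+L\psi_n\big),$$

with $L$ large. All iterates are non-negative and nondecreasing in time. So the minimal solution $\psi=\lim\psi_n$ has these properties too, and it does not depend on $T$.

By (14), each $F_i$ is convex. Being finite, it is locally Lipschitz. So (4) has a unique non-continuable continuous solution on an interval $[0,T_{\max})$ with $T_{\max}>0$, and this solution is unbounded if $T_{\max}<\infty$ [GLS90, Chapter 12]. The assumption on $\nu_0$ makes $F_0$ locally bounded, so $T^*\ge T_{\max}$.

Before $T_{\max}$ the minimal solution is locally bounded, so it equals the continuous one. Being nondecreasing, it cannot remain finite after blowing up. Hence $T^*=T_{\max}$, which proves (a).

**Part (b).** Fix $L>\max_i|D_{ii}|$ and an index $i$. Put $w=F_i(\psi)+L\psi^i$. By (9) at $p=0$, and since $\psi\ge0$,

$$w\ge\tfrac\lambda2\hat p_i(\psi)^2+\tfrac12(\sigma_i\psi^i)^2+\int h(\psi\cdot\eta)\,d\nu_i.\tag{26}$$

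It follows that

$$(\psi^i)^n\le C(1+w)\tag{27}$$

for $n=2$ if $\sigma_i\ne0$, and for every $n\ge2$ if $\nu_i(\eta^i>0)>0$. By Assumption 2.1(i), $\sigma_i\neq0$ when $\alpha_i<\frac12$. So under (6) we can choose $n\ge2$ such that (27) holds and

$$a:=\frac{n-1}{n\alpha_i}>1 .$$

By (11), (26) and (27), we have $w(t)\le C(1+w(s))$ for $t\le s<T^*$. For small $\delta$,

$$\int_0^\delta K^L_i\ge\int_0^\delta K_i-L\Big(\int_0^\delta K_i\Big)^2\ge c\,\delta^{\alpha_i}.$$

Suppose that $w(t)\ge w_0$ for a large constant $w_0$, and that $t+\delta<T^*$. From $\psi^i=K_i^L*w$ and (27) we obtain

$$\psi^i(t+\delta)\ge c\,w(t)\,\delta^{\alpha_i},\qquad w(t+\delta)\ge c\,\big(w(t)\,\delta^{\alpha_i}\big)^n-1 .$$

Take $\delta=C_1w(t)^{-a}$, choosing first $C_1$ and then $w_0$ large. This gives $w(t+\delta)\ge2w(t)$.

Repeat this doubling step. The step lengths sum to at most $C_2w(t)^{-a}$. Since $w$ is bounded on compact subsets of $[0,T^*)$, we must have

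$$T^*-t\le C_2\,w(t)^{-a}\qquad\text{whenever }w(t)\ge w_0.\tag{28}$$

Thus $w(t)\le w_0+C(T^*-t)^{-1/a}$, which is integrable on $(0,T^*)$.

This holds for every $i$. By (26), (27) and the assumption on $\nu_0$, we get $\psi\in L^2(0,T^*)$ and $F_k(\psi)\in L^1(0,T^*)$ for all $k$. So $\psi$ is a solution on $[0,T^*]$, and Theorem 3.5(a) applies. Formula (5) bounds $Y_0$ uniformly in $T\le T^*$.

**Part (c).** Suppose $\mathcal V_{T^*}<\infty$. Then $\psi\in L^2(0,T^*)$ and $F(\psi)\in L^1(0,T^*)$. We show that $\psi$ is bounded, contradicting (a). For $\alpha=1$ this is immediate.

In the remaining case, $\alpha\ge\frac12$ and $\eta=0$ $\nu_1$-a.e. Then $K(t)\le Ct^{-1/2}$ on $(0,T^*]$. Also, (3) and (9) at $u=0$ give $F(u)\le C(1+u^2)$. By monotonicity,

$$(T^*-t)\,\psi(t)^2\le\int_t^{T^*}\psi^2\longrightarrow0\qquad\text{as }t\uparrow T^*.$$

So for every $\epsilon>0$ there is $t_0<T^*$ such that, for $t_0\le t<T^*$,

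$$\psi(t)\le C_{t_0}+C\epsilon\int_{t_0}^t(t-s)^{-1/2}(T^*-s)^{-1/2}\,\psi(s)\,ds .$$

By scaling, $\int_{-\infty}^t(t-s)^{-1/2}(T^*-s)^{-5/8}ds=C(T^*-t)^{-1/8}$. Hence the finite quantity $S(t)=\sup_{t_0\le s\le t}(T^*-s)^{1/8}\psi(s)$ satisfies $S\le C'_{t_0}+C\epsilon S$. For small $\epsilon$, this gives $\psi(s)\le C(T^*-s)^{-1/8}$. Substituting in (4),

$$\psi(t)\le C+C\int_0^t(t-s)^{-3/4}\,ds\le C .$$

**Finiteness of $T^*$.** Let $d=1$, $\sigma\ne0$ and $F>0$ on $\mathbb R_+$, and suppose $T^*=\infty$. Since $F(u)\to\infty$ as $u\to\infty$, we have $\inf_{\mathbb R_+}F>0$. So $\psi(t)\ge ct^\alpha$, and $w(t)\to\infty$. The derivation of (28) used only $a>0$, so it applies with $n=2$. This contradicts $T^*=\infty$. ∎

**Concluding remark.** The condition on $\chi$ in Assumption 2.1(ii), familiar from [LLP03], keeps the optimized drift affine in the variances. Price jumps of constant intensity are not covered. For $d\ge2$, we have proved only that (6) is sufficient for a finite value at the critical horizon.
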